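# A Short Analysis of Semidefinite Rounding for Max-Vertex-Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Max-Vertex-Cover (MVC) problem asks for $k$ vertices of an $n$-vertex graph with nonnegative edge weights that cover the largest total weight. Han, Ye, Zhang and Zhang proved a performance guarantee for two semidefinite programming (SDP) algorithms for MVC and evaluated it numerically. We give a short proof of this guarantee, with the same rounding and the same constants. With a random stopping rule for the repeated rounding, it holds in expectation for all $1\le k<n$, using at most $n/k$ trials on average. We then avoid the numerical optimization for $k\ge0.4n$, the range of their tables. In this range a modified algorithm has a closed-form ratio, proved by hand, that exceeds the corresponding entry in every row of both tables. At $k=n/2$ it is $0.8231$, against their $0.7750$ and $0.8113$.

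**Key words.** Max-vertex-cover, approximation algorithm, semidefinite programming, randomized rounding.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$ with edge weights $w_{ij}\ge0$, not all zero. A set $S\subset V$ covers an edge if it contains an endpoint of that edge. Write $w(S)$ for the total weight covered by $S$. Given $1\le k<n$, the Max-Vertex-Cover (MVC) problem is to find a set attaining

$$w^*:=\max_{|S|=k}w(S).$$

A randomized algorithm has ratio $r$ if it returns $k$ vertices whose expected covered weight is at least $rw^*$. Throughout, $\sigma=k/n$.

Petrank [14] showed that ratios close enough to $1$ are NP-hard to achieve, and Ageev and Sviridenko [1] obtained $3/4$ by linear programming. Feige and Langberg [3] and Han, Ye, Zhang and Zhang [7] went beyond $3/4$ with SDP, building on Goemans and Williamson [5] and Frieze and Jerrum [4]. The main theorem of [7] (Theorem 4 there) gives a ratio $R^*(\sigma)$ for sufficiently large $n$ and $k$, and Section 6 of [7] extends it to a strengthened relaxation. Both ratios are defined by nested optimization problems and are tabulated numerically for $\sigma\ge0.4$.

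Halperin and Zwick [6] and Jäger and Srivastav [9] refined this method, again with numerically chosen parameters. Raghavendra and Tan [16] obtained $0.92$ for $k=\Omega(n)$ using the Lasserre hierarchy and a computer-assisted analysis. Manurangsi [13] extended that ratio to all $k$; see Austrin and Stanković [2] for a sharper evaluation and a hardness result. We do not improve these later ratios. Our aim is a simpler proof of the results of [7], and we give two arguments.

Theorem 1 is the main theorem of [7], for both relaxations. The proof in [7] follows [4]. It combines weight and size into an auxiliary random variable with a tuned multiplier, supposes that this variable reaches its mean, and minimizes over the size in three cases. We replace all of this by the inequality

$$\mathrm E[\text{weight of the output}]\ \ge\ \frac{k\,\mathrm E[w(S)]}{\mathrm E[\max\{|S|,k\}]},$$

where $S$ is the rounded set, and then bound the maximum by a parabola. The inequality comes from ordinary rejection sampling, and the parabola is the classical device of Scarf [17]. No assumption that $n$ and $k$ are large is needed.

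Theorem 2 addresses the numerical part of [7]. For $\sigma\ge0.4$, a modified algorithm has ratio at least $\max\{\rho(\sigma),\,2\sigma-\sigma^2\}$, where

$$\rho(\sigma)=\frac9{20}\left(1+\sqrt{1-\frac5{18}(1-\sigma)(2-\sigma)^2}\right).\tag{1}$$

This exceeds the ratios of [7] at every tabulated $\sigma$. The proof uses no computer, and the only fact it needs about the size of $S$ is $\mathrm E|S|=k$.

As in [7], we assume that SDPs are solved and normal variables are sampled exactly.

## 2 SDP relaxation of MVC

We recall the relaxations and the algorithm of [7]. Put $\kappa=2\sigma-1$, and let $X$ be a symmetric matrix indexed by $0,1,\dots,n$.

$$
\text{(SDP-MVC)}\qquad
\begin{aligned}
w^{SDP}:=\text{Maximize}\quad&\frac14\sum_{1\le i<j\le n}w_{ij}(3+X_{0i}+X_{0j}-X_{ij})\\
\text{subject to}\quad&\sum_{i\ge1}X_{0i}=\kappa n,\qquad\sum_{i,j\ge1}X_{ij}=\kappa^2n^2,\\
&X_{jj}=1\ \ (0\le j\le n),\qquad X\succeq0.
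\end{aligned}
$$

The strengthened relaxation (SSDP-MVC) also requires $X_{0i}+X_{0j}\le1+X_{ij}$ for $1\le i<j\le n$. Given a $k$-set $S$, put $x_i=1$ for $i\in S\cup\{0\}$ and $x_i=-1$ otherwise. Then $xx^T$ is feasible with value $w(S)$, so $w^{SDP}\ge w^*$ for both relaxations.

Let $P$ be the matrix with unit diagonal, $P_{0i}=P_{i0}=\kappa$ for $i\ge1$, and all other entries $\kappa^2$. It is positive semidefinite, being $(1,\kappa,\dots,\kappa)^T(1,\kappa,\dots,\kappa)$ plus a nonnegative diagonal matrix. Fix $\theta\in[0,1]$.

**SDP-Algorithm**

1. **SDP Solving:** Find an optimal solution $X$ of (SDP-MVC) or (SSDP-MVC).

2. **Randomized Rounding:** Let $\hat x_0,\dots,\hat x_n$ be the signs of a centered normal vector with covariance $\theta X+(1-\theta)P$. Put $S=\{i\ge1:\hat x_i=\hat x_0\}$.

3. **Vertex Swapping:** Start from $S$. While the set has more than $k$ vertices, remove a vertex whose edges to the outside have least total weight. If it has fewer than $k$, add arbitrary vertices. Call the resulting $k$-set $\tilde S$.

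Steps 2 and 3 form a *trial*. Run independent trials and output the best $\tilde S$. ∎

We write $s=|S|/n$. The number of trials is left unspecified in [7], and we fix it by the following rule.

**Stopping rule:** After each trial, stop with probability $\max\{s,\sigma\}$.

## 3 Analysis of the SDP-algorithm

We first state the guarantee of [7]. For $m,y\in[-1,1]$, let

$$f_m(y)=\frac2\pi\arcsin\big(\theta y+(1-\theta)m\big).$$

Let $\alpha$ be the largest number such that

$$3+f_\kappa(x)+f_\kappa(y)-f_{\kappa^2}(z)\ge\alpha\,(3+x+y-z)\tag{2}$$

whenever $x,y,z$ are the off-diagonal entries of a positive semidefinite $3\times3$ matrix with unit diagonal. For (SSDP-MVC), only triples with $x+y\le1+z$ are considered. Let

$$\tau_m=\inf_{-1\le y<1}\frac{f_m(1)-f_m(y)}{1-y},\qquad\beta_m=1-f_m(1)+\tau_m,$$

so that

$$1-f_m(y)\ge\beta_m-\tau_my\qquad(-1\le y\le1).\tag{3}$$

The values for $m=-\kappa,\ \kappa,\ \kappa^2$ are denoted by $(\beta^+,\tau^+)$, $(\beta^-,\tau^-)$, $(\beta,\tau)$, respectively. Put

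$$s_{\rm lo}=\frac{\beta^++\kappa\tau^+}2,\qquad s_{\rm hi}=1-\frac{\beta^--\kappa\tau^-}2,\qquad q=\frac14\Big(\beta-\kappa^2\tau-\frac{\beta-\tau}n\Big).$$

For $-1\le\eta<2\sigma-1$, let $\mu=\min\{\sigma^2,q+\eta s_{\rm lo}\}$ if $\eta\ge0$, and $\mu=\min\{\sigma^2,q+\eta s_{\rm hi}\}$ otherwise. With $a=(1+\eta)/2<\sigma$, define

$$
R(\theta,\eta)=
\begin{cases}
\dfrac{4\alpha\sigma(\sigma-a)}{(2\sigma-a)^2-\mu},&\text{if }\eta\ge4\sigma-3,\\[3ex]
\dfrac{\alpha\sigma(a^2-\eta)}{\sigma(\mu-\eta)+a^2-\mu},&\text{if }\eta<4\sigma-3.
\end{cases}\tag{4}
$$

The ratio $R^*(\sigma)$ of [7] is the maximum of $R(\theta,\eta)$ over $\theta$ and $\eta$. We have omitted the endpoint $\eta=2\sigma-1$, where the numerator vanishes.

The next two lemmas are the routine estimates of [7, 8], which we prove in full. We use Sheppard's formula: jointly normal standard variables with correlation $y$ have signs whose product has mean $\frac2\pi\arcsin y$ (see [5]).

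**Lemma 1** *For every set $S$, Vertex Swapping gives $\max\{s,\sigma\}\cdot w(\tilde S)\ge\sigma\, w(S)$.*

**Proof.** Adding vertices loses nothing. Removing a vertex loses exactly its edges to the outside. In a set of $m$ vertices these $m$ groups of edges are disjoint and covered, so the cheapest removal keeps at least a fraction $(m-1)/m$ of the covered weight. The product over $k<m\le|S|$ is $\sigma/s$. ∎

**Lemma 2** *Randomized Rounding gives $\mathrm E[w(S)]\ge\alpha w^*$ and $\mathrm E[(s-a)^2]\le a^2-\mu$.*

**Proof.** For distinct $i,j\ge1$ we have $\mathrm E[\hat x_0\hat x_i]=f_\kappa(X_{0i})=-f_{-\kappa}(-X_{0i})$ and $\mathrm E[\hat x_i\hat x_j]=f_{\kappa^2}(X_{ij})$. The indicator that $S$ covers $(i,j)$ is $(3+\hat x_0\hat x_i+\hat x_0\hat x_j-\hat x_i\hat x_j)/4$, so (2) gives the first claim. By (3) and the two sum constraints,

$$
\begin{aligned}
2\,\mathrm E[s]&=\frac1n\sum_i\big(1-f_{-\kappa}(-X_{0i})\big)\ge2s_{\rm lo},\\
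2\,\mathrm E[1-s]&=\frac1n\sum_i\big(1-f_\kappa(X_{0i})\big)\ge2(1-s_{\rm hi}),\\
4\,\mathrm E[s(1-s)]&=\frac1{n^2}\sum_{i\ne j}\big(1-f_{\kappa^2}(X_{ij})\big)\ge4q.
\end{aligned}
$$

The second claim follows because $(s-a)^2=a^2-\eta s-s(1-s)$. ∎

**Theorem 1** *Let $1\le k<n$, $0\le\theta\le1$ and $-1\le\eta<2\sigma-1$. For either relaxation, the SDP-Algorithm with the stopping rule makes at most $n/k$ trials on average and has ratio at least $R(\theta,\eta)$. With the best $\theta$, its ratio is therefore at least $R^*(\sigma)$.*

**Proof.** Let $M=\max\{s,\sigma\}$. Since $M\ge\sigma$, the expected number of trials is at most $1/\sigma$. The output is no worse than the last trial. By Lemmas 1 and 2, the expected weight of the last trial is

$$\sum_{j\ge0}(1-\mathrm EM)^j\,\mathrm E[Mw(\tilde S)]=\frac{\mathrm E[Mw(\tilde S)]}{\mathrm EM}\ge\frac{\alpha\sigma}{\mathrm EM}\,w^*.\tag{5}$$

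Let $c$ be the maximum of $(t-\sigma)/(t-a)^2$ over $\sigma\le t\le1$. Then $M\le\sigma+c(s-a)^2$, so by Lemma 2 the ratio is at least

$$\frac{\alpha\sigma}{\sigma+c\,(a^2-\mu)}.\tag{6}$$

The derivative of $(t-\sigma)/(t-a)^2$ has the sign of $2\sigma-a-t$. Hence $c=\frac1{4(\sigma-a)}$ if $\eta\ge4\sigma-3$, and $c=\frac{1-\sigma}{(1-a)^2}$ otherwise. Since $4\sigma(\sigma-a)+a^2=(2\sigma-a)^2$ and $(1-a)^2=a^2-\eta$, these values turn (6) into the two lines of (4). ∎

If a fixed number $N$ of trials is preferred, toss the stopping coins only in the analysis and keep the first $N$ terms of (5). The best of $N$ trials then has ratio at least $\big(1-(1-\sigma)^N\big)R(\theta,\eta)$.

## 4 Strengthened SDP relaxation and a closed-form ratio

Theorem 1 completes the proof of the guarantee of [7], but evaluating $R^*(\sigma)$ still takes numerical optimization. We now obtain larger values by hand, for a modified algorithm. From Section 3 we use only Lemma 1 and Sheppard's formula.

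Assume $0.4\le\sigma<1$, and put $p=1-\sigma$. Scale the total edge weight to $1$, and let $u(S)=1-w(S)$ be the uncovered weight. The number $\rho=\rho(\sigma)$ in (1) lies in $(0,1)$ and satisfies

$$16\rho\Big(1-\frac{10}9\rho\Big)=p(1+p)^2.\tag{7}$$

In (SDP-MVC), replace the constraint on $\sum X_{ij}$ by the triangle inequalities

$$|X_{0i}+X_{0j}|\le1+X_{ij}\qquad(1\le i<j\le n).\tag{8}$$

They hold for the matrices $xx^T$ of Section 2, and they bound the contribution of each edge by its weight. Thus the new optimal value, again written $w^{SDP}$, satisfies $w^*\le w^{SDP}\le1$.

**Modified SDP-Algorithm**

1. **SDP Solving:** Find an optimal $X$, and unit vectors $v_0,\dots,v_n$ with $X_{ij}=\langle v_i,v_j\rangle$. Put $b_i=X_{0i}$.

2. **Randomized Rounding:** Draw a standard normal vector $g$ and standard normal numbers $N_1,N_2$, all independent. Put $\xi_i=\langle g,v_i-b_iv_0\rangle$ and $L=\sqrt{N_1^2+N_2^2}$. Select $S=\{i\ge1:b_iL+\xi_i>0\}$.

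3. **Vertex Swapping:** Proceed as before, but add vertices greedily, each time taking one that covers the most uncovered weight.

First apply Step 3 to $S=\emptyset$. Then run trials until the best set found has weight at least $\rho\,w^{SDP}$, and output that set. ∎

Step 2 preserves the SDP marginals, as does the rounding of Raghavendra and Tan [16]. It is a randomized threshold scheme of the kind studied by Lewin, Livnat and Zwick [12]. In dimension three it is the hidden-variable model of a spin due to Kochen and Specker [11].

**Lemma 3** *The modified rounding gives $\mathrm E|S|=k$ and $\mathrm E[u(S)]\le1-w^{SDP}+0.106$.*

**Proof.** In distribution, $\xi_i=\sqrt{1-b_i^2}\,N_3$ for a third independent standard normal $N_3$. The event $i\in S$ becomes

$$\frac{N_3}{\sqrt{N_1^2+N_2^2+N_3^2}}>-b_i.$$

By Archimedes' theorem, a coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\Pr\{i\in S\}=(1+b_i)/2$, and $\mathrm E|S|=k$.

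For the second claim it suffices to prove, for every edge,

$$\Pr\{i,j\notin S\}-\tfrac14(1-b_i-b_j+X_{ij})\le0.106.\tag{9}$$

By the marginals just found, the left side equals $\Pr\{i,j\in S\}-\frac14(1+b_i+b_j+X_{ij})$. Replacing $v_0$ by $-v_0$ negates each $b_i$, preserves (8), and complements $S$ in distribution. So in proving (9) we may assume $b_i+b_j\ge0$.

We compare with hyperplane rounding. For real $t$, let

$$h(t)=\Pr\{b_it+\xi_i\le0,\ b_jt+\xi_j\le0\}.$$

By Prékopa's theorem [15], the standard Gaussian measure of the section $\{g:(t,g)\in K\}$ of a convex set $K$ is log-concave in $t$. Thus $h$ is log-concave. For $t>0$, the symmetry of $g$ gives

$$h(-t)-h(t)=\Pr\{b_it+\xi_i>0\}+\Pr\{b_jt+\xi_j>0\}-1\ge0,$$

since $\Pr\{bt+\sqrt{1-b^2}\,N_3>0\}-\frac12$ is odd and increasing in $b$. For $0\le t<t'$ it follows that $h(t)\ge\min\{h(-t'),h(t')\}=h(t')$. As $L\ge|N_1|$,

$$\Pr\{i,j\notin S\}=\mathrm E[h(L)]\le\mathrm E[h(|N_1|)].$$

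Now $\langle g,v_i\rangle=b_i\langle g,v_0\rangle+\xi_i$, and $(\xi_i,\xi_j)$ is symmetric and independent of $\langle g,v_0\rangle$. So $\mathrm E[h(|N_1|)]$ is the probability that both $\langle g,v_i\rangle$ and $\langle g,v_j\rangle$ differ in sign from $\langle g,v_0\rangle$. By Sheppard's formula, the left side of (9) is at most $D/4$, where

$$D=\delta(b_i)+\delta(b_j)-\delta(X_{ij}),\qquad\delta(x)=x-\frac2\pi\arcsin x.$$

The function $\delta$ is odd and is nonnegative on $[0,1]$. Its maximum, at $x=\sqrt{1-4/\pi^2}$, is below $0.211$. Thus $D<0.422$ if $X_{ij}\ge0$. If $X_{ij}<0$, use that $\delta(x)-(1-\frac2\pi)x$ is odd and decreasing. Together with $b_i+b_j\ge0$ and (8), this gives

$$D\le\Big(1-\frac2\pi\Big)(b_i+b_j-X_{ij})\le1-\frac2\pi<0.422.$$

This proves (9). ∎

We next record the gain from adding vertices greedily. If $m$ vertices lie outside the current set, one of them meets at least a fraction $2/m$ of the uncovered weight. Since $1-2/m\le((m-1)/m)^2$, we get

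$$u(\tilde S)\le\Big(\frac p{1-s}\Big)^2u(S)\qquad\text{if }s\le\sigma.\tag{10}$$

This gain on small sets offsets enough of the loss on large sets that no variance bound is needed. A similar trade between solutions below and above a budget is familiar from Lagrangian relaxation [10].

**Lemma 4** *Let $0.4\le\sigma<1$ and $0<r\le p^2$. For any random set $S$ with $\mathrm E|S|=k$, the modified swapping gives*

$$4\Pr\{u(\tilde S)<r\}\ \ge\ \frac{4r^2}{p(1+p)^2}-\mathrm E[u(S)].$$

**Proof.** Put

$$t=\frac{1-s}p,\qquad\lambda=\frac{\sigma r}{p(1-r)}\in(0,1),\qquad\ell=4r(1-\lambda)(t-1+\lambda).$$

We claim that $u(S)\ge\ell$ whenever $u(\tilde S)\ge r$. If $t\ge1$, then (10) gives $u(S)\ge rt^2\ge\ell$, by $(x+y)^2\ge4xy$. If $t\le1-\lambda$, then $\ell\le0$. For $t$ in between, Lemma 1 gives

$$u(S)\ge1-\frac s\sigma(1-r)=\frac r\lambda(t-1+\lambda)\ge\ell,$$

because $4\lambda(1-\lambda)\le1$. This proves the claim.

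We always have $\ell\le4rt\le4$, and $\mathrm E[t]=1$. Therefore

$$4\Pr\{u(\tilde S)<r\}+\mathrm E[u(S)]\ge\mathrm E[\ell]=4r\lambda(1-\lambda)=\frac{4\sigma r^2(p-r)}{p^2(1-r)^2}.$$

It remains to check that $\sigma(1+p)^2(p-r)-p(1-r)^2\ge0$. This expression is concave in $r$ and vanishes at $r=p^2$. At $r=0$ it equals $p^2(1-p-p^2)$, which is positive for $p\le0.6$. ∎

**Theorem 2** *For $0.4n\le k<n$, the Modified SDP-Algorithm makes at most $1000$ trials on average and returns $k$ vertices covering weight at least $\max\{\rho(\sigma),\,2\sigma-\sigma^2\}\cdot w^*$.*

**Proof.** By (10), the set obtained from $S=\emptyset$ covers at least $1-p^2=2\sigma-\sigma^2$. With $w^*\le w^{SDP}\le1$ and the stopping condition, this gives the stated weight.

To bound the number of trials, put $y=1-w^{SDP}$ and $r=1-\rho\,w^{SDP}>0$. If $r\ge p^2$, the first set already meets the stopping condition. Otherwise write

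$$r=\Big(1-\frac{10}9\rho\Big)+\rho\Big(y+\frac19\Big).$$

The square of this sum is at least four times the product of its two terms, so (7) gives $4r^2\ge p(1+p)^2(y+\frac19)$. By Lemmas 3 and 4, each trial meets the stopping condition with probability at least $\frac14(\frac19-0.106)>0.001$. ∎

Table 1 compares formula (1), rounded down, with the values reported in [7].

| $\sigma$ | SDP, Table 1 of [7] | SSDP, Table 2 of [7] | $\rho(\sigma)$ |
|:-:|:-:|:-:|:-:|
| 0.40 | 0.7058 | 0.7338 | 0.7907 |
| 0.42 | 0.7221 | 0.7518 | 0.7979 |
| 0.44 | 0.7372 | 0.7687 | 0.8047 |
| 0.46 | 0.7511 | 0.7844 | 0.8111 |
| 0.48 | 0.7637 | 0.7987 | 0.8173 |
| 0.50 | 0.7750 | 0.8113 | 0.8231 |
| 0.52 | 0.7848 | 0.8220 | 0.8286 |
| 0.54 | 0.7933 | 0.8307 | 0.8338 |
| 0.56 | 0.8005 | 0.8377 | 0.8388 |
| 0.58 | 0.8067 | 0.8425 | 0.8435 |
| 0.60 | 0.8110 | 0.8453 | 0.8479 |

Table 1: The numerical ratios of [7] and the closed-form ratio of the modified algorithm

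The term $2\sigma-\sigma^2$ handles the remaining rows of [7]. For $0.62\le\sigma\le0.78$ their ratios are at most $0.8512$, while $2\sigma-\sigma^2\ge0.8556$. For $0.80\le\sigma\le0.98$ they are at most $0.9595$, while $2\sigma-\sigma^2\ge0.96$.
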